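# Unification with Proximity in Normed Spaces: the Projection Constant as Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The SQCLP scheme allows the basic values of a constraint domain to be close without being equal. We study the instances whose basic values are all the vectors of a fixed finite-dimensional real normed space $E$, compared by their distance, while data constructors must match exactly. Unifying two finite terms then means minimizing the distance between their instances.

For terms with rational data, we prove that this minimum can be approximated in polynomial time within every factor larger than the projection constant $\lambda(E)$, and that every smaller factor is NP-hard. For the Euclidean plane the threshold is $4/\pi$.

We also prove that exact solvability is EXPTIME-hard whenever the unit ball is not a parallelotope, provided that inputs may use rational combinations of finitely many vectors depending on the norm. Rational vectors suffice for Euclidean norms and for rational polytopes. For the latter we obtain a dichotomy between P and EXPTIME-complete.

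## 1 Introduction

Flexible unification lets a logic program answer queries that match its clauses only approximately. For similarity relations, which are transitive, a small modification of the classical unification algorithm suffices (Sessa 2002). Transitivity is often unnatural, however, and a second line of research works with proximity relations, which need only be reflexive and symmetric.

The scheme SQCLP of Rodríguez-Artalejo and Romero-Díaz (2010) combines proximity with constraints and qualification values. Their report gives a declarative semantics and asks for a goal solving procedure that handles constraints and proximity together. Caballero et al. (2010) subsequently gave a program transformation, and observed that Sessa's algorithm is incomplete without transitivity. Later algorithms restrict the way in which proximity is used (Julián-Iranzo and Rubio-Manzano 2015) or search through finite neighbourhoods of symbols (Kutsia and Pau 2019).

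A distinctive feature of SQCLP is that proximity can also hold between the *basic values* of the constraint domain. This is the natural setting for positions, measurements and feature vectors. Comparison of vectors also underlies the soft unification of Rocktäschel and Riedel (2017). Neighbourhoods are now infinite, but they are convex, so one might expect a complete and efficient solver.

This paper determines how far that expectation can be met. Fix a normed space $E=(\mathbb R^d,\|\cdot\|)$, and let $\delta(s,t)$ be the least distance between $s\sigma$ and $t\sigma$ over all ground substitutions $\sigma$. Let $\lambda(E)$ be the projection constant of $E$, a classical invariant of Banach space theory. We prove the following.

1. For rational inputs, $\delta$ can be approximated in polynomial time within any factor larger than $\lambda(E)$ (Theorem 3.1).
2. For rational inputs, approximating $\delta$ within any factor smaller than $\lambda(E)$ is NP-hard (Theorem 3.2). Thus the threshold is exactly $\lambda(E)$, for every norm.
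3. Unless the unit ball is a parallelotope, deciding $\delta(s,t)\le 1$ is EXPTIME-hard for inputs in the rational span of a suitable finite set of vectors (Theorem 3.3). In particular, no polynomial algorithm exists for rational points of the Euclidean plane. This last conclusion needs no complexity assumption.

Section 2 introduces the instances of SQCLP under study and recalls projection constants. Section 3 proves the three results and applies them to goal solving. Section 4 discusses related work and open questions.

## 2 Costs, Norms & Proximity

### 2.1 Unification Problems

We use the qualification domain $\mathcal W$ of the SQCLP report. Its elements are costs in $[0,\infty]$. Smaller costs are better, conjunction is interpreted by $\max$, and attenuation by $+$.

Terms are finite. They are built from variables, basic values $v\in E$ and data constructors, which include a binary $\mathsf{pair}$ and a nullary $\mathsf{nil}$. Input terms are written out as trees. Positions are words over the positive integers, $\langle\rangle$ is the root position, and $t|_w$ is the subterm of $t$ at position $w$.

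**Definition 2.1 (Norm proximity).** For ground terms, put
$$\mathcal S(v,v')=\|v-v'\|,\qquad \mathcal S\big(c(t_1,\dots,t_n),c(t'_1,\dots,t'_n)\big)=\max_i \mathcal S(t_i,t'_i),$$
where an empty maximum is $0$. In all other cases $\mathcal S$ has value $\infty$. Distinct predicate symbols are never close. □

This is the extension to terms of a $\mathcal W$-valued proximity relation on basic values, as permitted by Definition 2.14 of the report. It gives an admissible triple once the first coordinate axis is equipped with the usual real constraints. We shall not use primitive atoms.

**Definition 2.2 (Unification problems).** A *unification problem* $G$ is a finite set of equations $(s_i == t_i)\sharp\beta_i$ with rational thresholds $\beta_i\ge0$.

1. For real $\kappa\ge0$, a *$\kappa$-solution* is a ground substitution $\sigma$ with $\mathcal S(s_i\sigma,t_i\sigma)\le\kappa\beta_i$ for all $i$. A *solution* is a $1$-solution.
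2. $\mathrm{opt}(G)$ is the infimum of the $\kappa$ for which a $\kappa$-solution exists.
3. $\delta(s,t)=\mathrm{opt}(\{(s==t)\sharp1\})$.
4. For $\kappa\ge1$, the problem $\mathrm{Gap}_E(\kappa)$ is to distinguish $\delta(s,t)\le1$ from $\delta(s,t)>\kappa$, given terms with basic values in $\mathbb Q^d$. □

An omitted threshold is $1$. Any set of equations with threshold $1$ can be merged into one equation by means of $\mathsf{pair}$. Our lower bounds use only such equations, so they apply to $\delta$.

**Example 2.1 (Pairwise compatibility is insufficient).** In the Euclidean plane, consider
$$X==(-1,0),\qquad X==(1,0),\qquad X==(0,3/2).$$
Any two of these equations have a common solution. The optimum for all three is the radius of the smallest disc containing the three points, which is $13/12$. □

### 2.2 Projection Constants

Let $\Omega$ be the unit sphere of the dual of $E$, and let $C(\Omega)$ be the space of continuous real functions on $\Omega$ with the supremum norm. Identifying $v$ with the function $\varphi\mapsto\varphi(v)$ embeds $E$ isometrically in $C(\Omega)$.

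**Definition 2.3 (Projection constant).** $\lambda(E)$ is the least norm of a linear projection from $C(\Omega)$ onto $E$. □

The minimum exists and equals the usual absolute projection constant (Rieffel 2006, Proposition 1.4 and Theorem 5.2). One has $\lambda(E)=1$ exactly when the unit ball is a *parallelotope*, that is, an invertible linear image of a cube (Nachbin 1950). For the Euclidean norm,
$$\lambda(E)=\frac{2\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}$$
(Grünbaum 1960; Rutovitz 1965). This is $4/\pi$ for $d=2$ and $3/2$ for $d=3$, and it is asymptotic to $\sqrt{2d/\pi}$.

We call a norm *rational polyhedral* if its unit ball is a polytope with rational vertices.

## 3 The Complexity of Unification with Proximity

### 3.1 A Polynomial Time Test

The *shape* $\bar u$ of a term $u$ is obtained by replacing every basic value with a new constant $\bullet$. Ground terms at finite distance have the same shape. Hence $\mathrm{opt}(G)=\infty$ unless the equations $\bar s_i=\bar t_i$ are syntactically unifiable, which can be checked in polynomial time.

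Suppose that they are. Let $\theta$ be their most general unifier, followed by the replacement of all remaining variables with $\mathsf{nil}$. Let $U$ be the set of subterms of $G$.

**Definition 3.1 (Location graph).** A *location* is a pair $(u,w)$ with $u\in U$ and $\bar u\theta|_w=\bullet$. Locations are joined by two kinds of undirected edges:

- $(s_i,w)$ and $(t_i,w)$ are joined by an edge of length $\beta_i$;
- $(c(u_1,\dots,u_n),jw)$ and $(u_j,w)$ are joined by an edge of length $0$.

For each basic value $v$ of $G$, the location $(v,\langle\rangle)$ is called an *anchor*. □

**Lemma 3.1 (Location Lemma).** *$G$ has a $\kappa$-solution iff some map $f$ from locations to $E$ satisfies $f(v,\langle\rangle)=v$ at all anchors and $\|f(x)-f(y)\|\le\kappa r$ for every edge $xy$ of length $r$. Moreover, $\mathrm{opt}(G)$ is attained when it is finite.*

*Proof.* The shape of a $\kappa$-solution $\sigma$ is an instance of the most general unifier. Thus $u\sigma|_w$ is a basic value for every location $(u,w)$, and we take it as $f(u,w)$.

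Conversely, given $f$, let $X\sigma$ be $X\theta$ with the $\bullet$ at each position $w$ replaced by $f(X,w)$. By induction on $u$, using the edges of length $0$, the term $u\sigma$ is obtained from $\bar u\theta$ in the same way. The other edges then say that $\sigma$ is a $\kappa$-solution.

Finally, $f$ can be set to $0$ on components without anchors, and its other values are bounded when $\kappa$ is bounded. Attainment follows by compactness. □

The location graph can be exponentially large. The following test avoids constructing it.

**Definition 3.2 (Path bound).** Derive statements $u\sim_r u'$ about members of $U$ by these rules:

1. $u\sim_0u$, $\ s_i\sim_{\beta_i}t_i$ and $t_i\sim_{\beta_i}s_i$.
2. From $u\sim_ru'$ and $u'\sim_{r'}u''$ infer $u\sim_{r+r'}u''$.
3. From $c(u_1,\dots,u_n)\sim_r c(u'_1,\dots,u'_n)$ infer $u_j\sim_ru'_j$.

Let $\rho(u,u')$ be the least derivable $r$, or $\infty$ if there is none. Put
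$$L(G)=\max_{v\ne v'}\frac{\|v-v'\|}{\rho(v,v')},$$
where $v,v'$ range over the basic values of $G$. Division by $0$ gives $\infty$, and division by $\infty$ gives $0$. If the shapes do not unify, put $L(G)=\infty$. □

The rules are monotone, and no conclusion has a smaller index than one of its premises. Repetitions of a pair $(u,u')$ along a branch of a derivation can therefore be cut out. So $|U|^2$ rounds of applying all rules, keeping the least index for each pair, compute $\rho$. Each index is a sum of at most $2^{|U|^2}$ thresholds, so the computation takes polynomial time.

**Theorem 3.1 (Approximation within the projection constant).** *For every unification problem,*
$$L(G)\le\mathrm{opt}(G)\le\lambda(E)\,L(G).$$
*Consequently, $\mathrm{Gap}_E(\kappa)$ is solvable in polynomial time for every $\kappa>\lambda(E)$. For Euclidean and rational polyhedral norms this also holds for $\kappa=\lambda(E)$.*

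*Proof.* If $\sigma$ is a $\kappa$-solution, induction on derivations shows that $u\sim_ru'$ implies $\mathcal S(u\sigma,u'\sigma)\le\kappa r$. This gives the first inequality.

Assume now that $L=L(G)<\infty$. We claim that a path from $(u,w)$ to $(u',w)$ that visits no position shorter than $w$ has length at least $\rho(u,u')$. Edges change positions only at the front, so all positions on such a path end in $w$. We use induction on the number of edges.

- Paths with at most one edge are covered by rule 1.
- If an interior vertex has position $w$, split the path there and use rule 2.
- Otherwise all interior positions end in the same word $jw$. The second and penultimate vertices are $(c(u_1,\dots),jw)$ and $(c'(u'_1,\dots),jw)$, with $u_j=u$ and $u'_j=u'$. The induction hypothesis applies to the path between them. The rules only relate terms whose shapes are equal under $\theta$, so $c=c'$ and rule 3 applies.

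Let $D$ be the distance in the location graph. By the claim, $\|v-v'\|\le L\,D(v,v')$ for anchors in the same component. On a component with anchors, define $g(x)\in C(\Omega)$ by McShane's formula
$$g(x)(\varphi)=\max_v\big(\varphi(v)-L\,D(x,v)\big),$$
where $v$ ranges over its anchors. On other components put $g=0$. Then $g$ is $L$-Lipschitz on each component and $g(v,\langle\rangle)=v$. Composing $g$ with a projection of norm $\lambda(E)$ and applying Lemma 3.1 proves the second inequality.

For Euclidean and rational polyhedral norms, $L(G)\le1$ can be tested exactly. For any other norm and any $\kappa>\lambda(E)$, fix a rational polyhedral norm lying between $(\lambda(E)/\kappa)\|\cdot\|$ and $\|\cdot\|$, and use it in the test. □

### 3.2 Optimality of the Test

The test only examines pairs of basic values, and it gives $L=1$ in Example 2.1. We now show that no polynomial algorithm has a better worst-case factor unless P = NP.

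The plan is to build a graph problem that is far from solvable, although it is solvable on every subtree. In a cover of this graph without short cycles, the problem becomes almost solvable when only a few anchors are switched on. Positions in a term will determine which anchors are switched on.

#### 3.2.1 Templates and their covers

Let $\mathcal K$ be the set of nonempty compact convex subsets of $E$, with Minkowski addition and Hausdorff distance $d_H$. The support function $h_K(\varphi)=\max_{x\in K}\varphi(x)$ belongs to $C(\Omega)$, and
$$h_{K+K'}=h_K+h_{K'},\qquad d_H(K,K')=\|h_K-h_{K'}\|_\infty .$$
The *stretch* of a map $f$ from the vertices of a graph to $E$ is the maximum of $\|f(x)-f(y)\|$ over the edges $xy$.

**Lemma 3.2 (Template Lemma).** *Let $1\le\kappa<\lambda(E)$. There are a finite connected simple graph $H_0$, a nonempty set of anchor vertices $v$ with values $p(v)\in\mathbb Q^d$, and sets $K_v\in\mathcal K$ for all vertices, such that:*

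1. *$K_v=\{p(v)\}$ at anchors;*
2. *$d_H(K_u,K_v)\le1$ for every edge $uv$;*
3. *every map to $E$ that agrees with $p$ at the anchors has stretch greater than $\kappa$.*

*Proof.* Fix $\kappa<\kappa'<\lambda(E)$. We claim that some finite family $\mathcal K_0\subseteq\mathcal K$ containing $\{0\}$ admits no $\kappa'$-Lipschitz map to $E$ that sends each rational singleton to its element.

Suppose otherwise. Such maps send $K$ into the compact ball of radius $\kappa' d_H(K,\{0\})$. Tychonoff's theorem therefore gives such a map $\Phi$ on all of $\mathcal K$. By continuity, $\Phi(\{x\})=x$ for all $x\in E$.

Every commutative semigroup has an invariant mean. Applied coordinatewise to a bounded $E$-valued function, the mean gives a point in the closed convex hull of its values. Using invariant means on $E$ and on $\mathcal K$, define
$$\Phi_1(K)=\operatorname*{mean}_{x\in E}\big[\Phi(K+x)-x\big],\qquad
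T(K)=\operatorname*{mean}_{K'\in\mathcal K}\big[\Phi_1(K+K')-\Phi_1(K')\big].$$
Since $d_H$ is invariant under Minkowski addition, the averaged functions are bounded, and both $\Phi_1$ and $T$ are $\kappa'$-Lipschitz. Invariance of the first mean gives $\Phi_1(K+x)=\Phi_1(K)+x$, whence $T(\{x\})=x$. Invariance of the second gives $T(K_1+K_2)=T(K_1)+T(K_2)$.

It follows that $h_K-h_{K'}\mapsto T(K)-T(K')$ is a well-defined additive $\kappa'$-Lipschitz map, and hence linear. Its domain is a vector lattice, because the maximum of two support functions is a support function. The domain also contains the constants and separates points, so it is dense in $C(\Omega)$ by the Stone–Weierstrass theorem. The map thus extends to a projection onto $E$ of norm at most $\kappa'$. This contradiction proves the claim.

Choose a positive integer $m$ such that
$$\lceil m\,d_H(K,K')\rceil\le(\kappa'/\kappa)\,m\,d_H(K,K')$$
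for all distinct $K,K'\in\mathcal K_0$. Take a vertex carrying the set $mK$ for each $K\in\mathcal K_0$. Those carrying rational singletons are the anchors. Join $mK$ to $mK'$ by a new path with $\lceil m\,d_H(K,K')\rceil$ edges, whose vertices carry evenly spaced convex combinations of the two sets.

Properties 1 and 2 are clear. If $f$ violated property 3, then $K\mapsto f(mK)/m$ would contradict the claim. □

Fix such a template, with vertex set $V$, and orient its edges. A *cover* $H$ has vertex set $V\times\Gamma$ for a finite nonempty set $\Gamma$. Above each edge $uv$ of $H_0$ it has a perfect matching between $\{u\}\times\Gamma$ and $\{v\}\times\Gamma$. A vertex $(v,\gamma)$ inherits the set $K_v$, and is an anchor with value $p(v)$ if $v$ is an anchor.

**Lemma 3.3 (Cover Lemma).** *Given $r\ge1$, a cover without cycles of length at most $2r+1$ can be constructed in time $2^{O(r)}$.*

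*Proof.* The group $SL_2(\mathbb Z)$ has free subgroups of every finite rank. Fix free generators $g_e$ indexed by the edges of $H_0$. Words of length at most $2r+1$ in these generators have entries of absolute value $2^{O(r)}$. Choose a modulus $q=2^{O(r)}$ exceeding all these absolute values by at least $2$. No nonempty reduced word of that length is then the identity modulo $q$.

Put $\Gamma=SL_2(\mathbb Z/q\mathbb Z)$, and join $(u,\gamma)$ to $(v,\gamma g_e)$ for each oriented edge $e=uv$. A cycle in this cover spells a nonempty reduced word equal to the identity in $\Gamma$, so its length exceeds $2r+1$. □

Let the integer $\Delta$ bound the norms of all points of the sets $K_v$. Given an integer $R\ge2$ and a set $Z$ of vertices of $H$, put
$$\chi_Z(x)=\max\big(0,\ 1-\operatorname{dist}(x,Z)/R\big),$$
where $\operatorname{dist}$ counts edges. In particular, $\chi_\emptyset=0$.

**Lemma 3.4 (Sparse Activation Lemma).** *Assume that $H$ has no cycle of length at most $2r+1$, and that $|Z|\,(1+1/R)^{R-r}\le1/R$. Then some map $f$ of stretch at most $1+7\Delta/R$ satisfies $f(x)=\chi_Z(x)\,p(x)$ at every anchor.*

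*Proof.* The ball of radius $r$ around each $z\in Z$ induces a tree. Proceeding outwards from $z$ and using property 2 of the template, choose points $f_z(x)\in K_x$ with stretch at most $1$ on this tree. Outside the ball, choose $f_z(x)\in K_x$ arbitrarily.

For $\operatorname{dist}(x,Z)\le R$, define
$$\omega_z(x)=\frac{(1+1/R)^{-\operatorname{dist}(z,x)}}{\sum_{z'\in Z}(1+1/R)^{-\operatorname{dist}(z',x)}},\qquad g(x)=\sum_{z\in Z}\omega_z(x)f_z(x).$$
Then $\|g(x)\|\le\Delta$, and $g(x)=p(x)$ at anchors.

Let $xy$ be an edge in the domain of $g$. We have $\omega_z(y)\ge(1+1/R)^{-2}\omega_z(x)\ge(1-2/R)\,\omega_z(x)$, so
$$\sum_z|\omega_z(x)-\omega_z(y)|\le4/R.$$
By the hypothesis on $|Z|$, the vertices $z$ with $\operatorname{dist}(z,x)\ge r$ have total weight at most $1/R$ at $x$. For every other $z$, the edge $xy$ belongs to its tree. Therefore
$$\|g(x)-g(y)\|\le\sum_z\omega_z(x)\|f_z(x)-f_z(y)\|+4\Delta/R\le1+6\Delta/R .$$

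Put $f=\chi_Zg$ on the domain of $g$, and $f=0$ elsewhere. As $\chi_Z$ changes by at most $1/R$ along an edge, this adds at most $\Delta/R$ to the bound. If an edge has an endpoint outside the domain of $g$, then $f$ vanishes at both endpoints. □

#### 3.2.2 The reduction

**Theorem 3.2 (Hardness below the projection constant).** *For every finite-dimensional real normed space $E$ and every $1\le\kappa<\lambda(E)$, the problem $\mathrm{Gap}_E(\kappa)$ is NP-hard. More precisely, a CNF formula can be transformed in polynomial time into terms $s,t$ with rational basic values, such that $\delta(s,t)>\kappa$ if the formula is satisfiable and $\delta(s,t)\le1$ otherwise.*

*Proof.* Fix $\kappa<\kappa_1<\lambda(E)$, a template for $\kappa_1$, and an integer $R\ge2$ with
$$\kappa_1>\kappa\,(1+2/R)(1+7\Delta/R).\tag{1}$$
Let the formula have $n$ variables and $k$ clauses. Choose $r=O(\log n)$ with $n|V|(1+1/R)^{R-r}\le1/R$. Lemma 3.3 gives a cover $H$ of polynomial size. Assign the first $|\Gamma|$ primes $q_\gamma$ to the elements $\gamma\in\Gamma$.

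*Activation.* Put $\ell=nk$. Read a word $w\in\{1,2\}^\ell$ as $k$ blocks of $n$ bits. Each block represents both a truth assignment and an integer in $[0,2^n)$. Call $\gamma$ *active for $w$* if:

- for every $j$, block $j$ satisfies clause $j$; and
- all blocks are congruent modulo $q_\gamma$.

Let $Z_w$ consist of the vertices $(v,\gamma)$ with $\gamma$ active. If the formula is satisfiable, repeating a satisfying assignment gives a word for which every $\gamma$ is active.

If the formula is unsatisfiable, a word meeting the first condition has two different blocks. Their difference has at most $n$ prime divisors. Hence $|Z_w|\le n|V|$ for every $w$.

*Automata.* A deterministic automaton of polynomial size decides whether a given $\gamma$ is active. It stores the number of letters read, the residues of the first and current blocks, and two flags recording satisfaction of the current clause and any earlier failure.

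The value $\chi_{Z_w}(x)$ depends only on the ball of radius $R$ around $x$. The size of this ball is bounded by a constant, since $H$ has the same degrees as $H_0$. A product construction thus gives, for each anchor $x$, an automaton of polynomial size that outputs $\chi_{Z_w}(x)$ on input $w$. Its states are arranged in levels $0,\dots,\ell$. Write $q\cdot1$ and $q\cdot2$ for the successors of a state $q$, and $\mathrm{out}(q)$ for the output of a state at level $\ell$.

*Equations.* Put $J=(\ell+1)R$, and take a variable $Y_x$ for each vertex of $H$. The problem $G$ has the following equations, all with threshold $1$.

- For each edge $xy$, a chain of $J$ equations links $Y_x$ to $Y_y$ through fresh variables.
- For each anchor $x$, there is a variable $Q_{x,q}$ for each state of its automaton. The variable of the initial state is $Y_x$ itself. Below level $\ell$ and at level $\ell$, respectively, we impose
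$$Q_{x,q}==\mathsf{pair}(Q_{x,q\cdot1},Q_{x,q\cdot2}),\qquad Q_{x,q}==J\,\mathrm{out}(q)\,p(x).$$

*Unsatisfiable formulas.* For each $w$, let $f_w$ be the map given by Lemma 3.4 for $Z_w$. Assign to $Y_x$ the complete binary tree of depth $\ell$ with $Jf_w(x)$ at position $w$. For an anchor, this is precisely the value obtained by solving its automaton equations as syntactic equalities. Interpolate linearly along the chains, leaf by leaf. This shows that
$$\mathrm{opt}(G)\le1+7\Delta/R.$$

*Satisfiable formulas.* Let $w$ activate all of $\Gamma$, and let $\sigma$ be a $b$-solution. Follow the run on $w$ of the automaton of an anchor $x$. Its $\ell+1$ equations show that $Y_x\sigma|_w$ is a basic value within $(\ell+1)b$ of $Jp(x)$.

Every component of $H$ contains an anchor. Thus $f(x)=(Y_x\sigma|_w)/J$ is a vector for every vertex $x$. The map $f$ has stretch at most $b$ and is within $b/R$ of $p$ at the anchors.

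Average $f$ over each fibre $\{v\}\times\Gamma$. Since the edges above an edge of $H_0$ form a perfect matching, the averaged map on $H_0$ has the same two properties. Resetting its values at the anchors to $p$ gives stretch at most $b(1+2/R)$. By property 3 of the template,
$$\mathrm{opt}(G)\ge\kappa_1/(1+2/R).$$

Finally, divide all basic values of $G$ by the rational number $1+7\Delta/R$, which divides the optimum by the same number, and merge the equations. Inequality (1) completes the proof. □

Since the Euclidean projection constants are unbounded, no constant factor is achievable in polynomial time for all Euclidean dimensions, unless P = NP.

### 3.3 Exact Solving

For the exact problem we simulate an exponentially long system of linear inequalities. As the unit sphere may be curved everywhere, the simulation is accurate only to first order. We therefore need inequalities whose slack absorbs a quadratic error.

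#### 3.3.1 Robust periodic systems

A *periodic system* consists of a number $N\ge1$ in binary, finitely many *tracks* $\xi$ providing real unknowns $\xi(0),\dots,\xi(N)$, and two lists of linear inequalities. *Periodic* inequalities mention unknowns at times $i$ and $i+1$, and are imposed for all $0\le i<N$. *Boundary* inequalities mention unknowns at times $0$ and $N$.

We start from a theorem of Balaji et al. (2019, Proposition 6 and Theorems 5 and 7). A *monotone straight-line program* is a list of assignments $x\leftarrow\max(\dots)$ whose arguments are sums of variables and of the constants $0$ and $1$. Given such a program, initial values in $\mathbb N$, and a number of repetitions in binary, it is EXPTIME-complete to decide whether the final values satisfy $x_1\ge x_2$. We call this the *powering problem*.

**Lemma 3.5 (Robustness Lemma).** *Fix an integer $C\ge1$. An instance of the powering problem can be transformed in polynomial time into a periodic system of inequalities*
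$$\pm\alpha_1\pm\alpha_2\pm\alpha_3\le0,$$
*where each $\alpha_j$ is an unknown, $0$ or $1/(2C)$, with the following properties.*

1. *For a negative instance, the system has no real solution.*
2. *For a positive instance, it has a solution in which all unknowns have absolute value at most $1/C$ and each left-hand side is at most $-C\max_j\alpha_j^2$.*

*Proof.* We first make the assignments simultaneous. If there are $m$ of them, keep $m$ copies of the variables, indexed cyclically. In one step, copy $j$ receives the result of applying assignment $j$ to copy $j-1$. Then $m$ steps simulate one repetition in copy $0$. Add a coordinate that stays equal to $1$, and another that receives the sum of all coordinates.

After renumbering, the question is whether $x^N_1\ge x^N_2$ for a sequence of vectors over $\mathbb N$ given by $x^0$ and
$$x^{i+1}_k=\max_{a\in A_k}\langle a,x^i\rangle .$$
Each $A_k$ is a nonempty list of vectors over $\mathbb N$, and some $A_k$ contains the all-ones vector. For $j=1,2$, let $b_j$ be the all-ones vector with its $j$-th entry raised to $2$.

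*A homogeneous system.* Take vectors of tracks $u$ and $y$, a track $z_{k,a}$ for each $a\in A_k$, and one more unknown $\tau$, placed at time $0$ of its own track. Impose
$$\tau\ge0,\qquad u(0)\ge\tau x^0,\qquad u_k(i+1)\ge\langle a,u(i)\rangle\quad(a\in A_k),$$
$$z_{k,a}(i)\ge0,\qquad \sum_{a\in A_k}z_{k,a}(i)\le y_k(i+1),\qquad y(i)\le\sum_{k,a}z_{k,a}(i)\,a,\qquad y(N)\le\tau b_1,$$
$$2\langle b_2,u(N)\rangle\le2\langle y(0),x^0\rangle+\tau.\tag{2}$$

In any solution, $u(i)\ge\tau x^i$ and $\langle y(i),x^i\rangle\le\langle y(i+1),x^{i+1}\rangle$. Hence (2) gives $2\tau(x^N_2-x^N_1)\le\tau$. By integrality, a negative instance has no solution with $\tau>0$.

For a positive instance, take $\tau=1$, $u(i)=x^i$ and $y(N)=b_1$. Going backwards, set $z_{k,a}(i)=y_k(i+1)$ for one maximizing $a\in A_k$ and $z_{k,a}(i)=0$ for the others, and set $y(i)=\sum z_{k,a}(i)a$. Then $\langle y(0),x^0\rangle=\langle b_1,x^N\rangle$, so this is a solution in which (2) is strict.

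There is also an assignment making all inequalities other than (2) strict. Take $\tau=1$ and choose $u$ large, going forwards. Choose $y$ and $z$ small and positive, going backwards. This is possible because the all-ones vector makes $\sum z_{k,a}(i)a$ positive in every coordinate. A convex combination with a small positive weight on the second assignment makes every inequality strict.

*Three summands.* In an inequality written as $\cdots\le0$, replace a positive multiple of a sum $\alpha+\alpha'$ of signed unknowns by the same multiple of a new unknown $\zeta$, and add $\alpha+\alpha'-\zeta\le0$. This preserves strict solvability and the solutions for the old unknowns. Repeat the operation, using $\alpha=\alpha'$ to halve binary coefficients, and pad with $0$. The required form is reached in polynomial time.

*Size of a solution.* Let the system now have $n$ tracks and $M=n(N+1)$ unknowns, and write it as $B\xi\le0$. For a positive instance, $B\xi\le-\mathbf1$ is solvable by homogeneity.

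A minimal face of this polyhedron contains a point obtained by solving a nonsingular square subsystem and setting the other unknowns to $0$. The rows of $B$ are integral and have $\ell_1$-norm at most $3$. By Cramer's rule, the coordinates of that point have absolute value at most $4^M$.

Multiply the point by $16^{-M}/C$. All coordinates now have absolute value at most $4^{-M}/C$, and all left-hand sides are at most $-16^{-M}/C$. This gives the bounds in property 2, together with
$$16^{-M}/C\le\tau\le1/(4C).$$

*Forcing $\tau>0$.* Put $h=20n$, so that $hN\ge10M$. Using $h$ new tracks, add unknowns $\eta_0,\dots,\eta_{hN}$ and the inequalities
$$\tfrac1{2C}-\eta_0-\eta_0\le0,\qquad \eta_j-\eta_{j+1}-\eta_{j+1}\le0\quad(j<hN),\qquad \eta_{hN}-\tau\le0 .$$
They force $\tau>0$, which proves property 1.

For property 2, take $\eta_j=(3/4)^{j+1}/(2C)$ and set unused unknowns to $0$. Since $(4/3)^{10}>16$, we have $\eta_{hN}\le\tau/2$. In each new inequality the largest argument $\mu$ is at most $1/(2C)$, and the left-hand side is at most $-\mu/2\le-C\mu^2$. □

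#### 3.3.2 Expressing inequalities and arrays

**Lemma 3.6 (Inequality Lemma).** *Assume that the unit ball is not a parallelotope. There are unit vectors $a_1,\dots,a_m$, a linear functional $\varphi$ with $\varphi(a_1)=1$, and an integer $C\ge1$ with the following property.*

*For all signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$ there is a finite tree of equations with threshold $1$. Its nodes are three ports $X_1,X_2,X_3$, auxiliary variables, and integer combinations of the $a_i$. Moreover:*

1. *every solution in $E$ satisfies $\sum_j\varepsilon_j\varphi(X_j)\le0$;*
2. *if $\mu=\max_j|\xi_j|\le1/C$ and $\sum_j\varepsilon_j\xi_j\le-C\mu^2$, the assignment $X_j=\xi_ja_1$ extends to a solution.*

*Proof.* Call a unit vector $a$ *regular* if the norm has a derivative $\varphi_a$ at $a$ and
$$\|a+h\|\le1+\varphi_a(h)+O(\|h\|^2)\quad\text{as }h\to0 .$$
The functional $\varphi_a$ has norm $1$, and $\varphi_a(a)=1$. Thus $\|a+h\|\ge1+\varphi_a(h)$ for all $h$. Also, $-a$ is regular with derivative $-\varphi_a$.

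By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. By homogeneity, regular vectors are dense in the unit sphere, and so $\|x\|=\sup_a\varphi_a(x)$.

Take one functional from each opposite pair $\pm\varphi_a$. If these were linearly independent, the ball would be a parallelotope. So they contain a minimal dependent set, which has size $m\ge3$. After changing signs, we obtain regular vectors $a_1,\dots,a_m$ and positive multiples $\psi_i$ of $\varphi_{a_i}$ such that
$$\psi_1+\dots+\psi_m=0$$
is their only linear relation, up to a scalar. Put $\varphi=\varphi_{a_1}$.

*The tree.* Each node $x$ will have a base point $b(x)$. Different nodes may have the same base point. Inner nodes are auxiliary variables and are of two kinds:

- a *straight* node has two neighbours, based at $b(x)\pm a_i$ for some $i$;
- a *star* has $m$ neighbours, based at $b(x)+\varepsilon a_1,\dots,b(x)+\varepsilon a_m$ for one sign $\varepsilon$.

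Ports are leaves based at $0$. Every other leaf is the basic value equal to its base point.

Start with a star at $0$ with sign $+$. For $j=1,2,3$, prolong its edge in direction $a_j$ to a path whose directions follow the cyclic list
$$a_1,\ -a_2,\ a_3,\ -a_1,\ a_2,\ -a_3 .$$
The path goes around the list at least once, ends with direction $\varepsilon_ja_1$, and may take several consecutive steps in each direction. Choose these numbers so that each $a_i$ is used as often as $-a_i$. The last node is then based at $0$, and we make it the port $X_j$.

A node between two equal steps is straight. At a turn from $\varepsilon a_i$ to $-\varepsilon a_{i'}$, the two neighbours lie in directions $-\varepsilon a_i$ and $-\varepsilon a_{i'}$. Adding $m-2$ constant leaves makes this node a star. Each edge of the resulting tree is an equation.

*Property 1.* Write the value of node $x$ as $b(x)+h_x$, with $h_x=0$ at constant leaves. For an edge with $b(y)-b(x)=\varepsilon a_i$, put
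$$F_{xy}=\varepsilon\psi_i(h_y-h_x).$$
This does not depend on the orientation of the edge. The equation of the edge says that $\|a_i+\varepsilon(h_y-h_x)\|\le1$, which implies $F_{xy}\le0$. When all the $F_{xy}$ are added, the contributions of each inner node cancel. Hence
$$\sum_{xy}F_{xy}=\sum_j\varepsilon_j\psi_1(X_j),\tag{3}$$
and property 1 follows.

*Property 2.* If a linear combination of the $F_{xy}$ does not depend on the inner displacements, its coefficients agree around each inner node, by uniqueness of the relation among the $\psi_i$. They are therefore all equal. Thus, for fixed ports, (3) is the only restriction on the values of the $F_{xy}$.

Consequently, inner displacements depending linearly on $(\xi_1,\xi_2,\xi_3)$ can be chosen so that all the $F_{xy}$ are equal. Their common value is a fixed positive multiple of $\sum_j\varepsilon_j\xi_j$, and all displacements are $O(\mu)$. By regularity, for small $\mu$ the distance across each edge is at most
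$$1-C_1C\mu^2+C_2\mu^2,$$
with positive constants $C_1,C_2$ independent of $C$. A sufficiently large $C$ works for all eight choices of signs. □

Fix an extreme point $e$ of the unit ball. The only vector within distance $1$ of both $v+e$ and $v-e$ is $v$. Indeed, $\|e\pm h\|\le1$ implies $h=0$.

**Lemma 3.7 (Array Lemma).** *For each $N\ge1$ there is a shape with $N$ leaves, numbered $0,\dots,N-1$, whose ground terms we call arrays. The following can be constructed in time polynomial in $\log N$.*

1. *Terms $T,T'$ such that the ground substitutions for their variables that make both terms arrays correspond exactly to sequences $x_0,\dots,x_N$ in $E$. At leaf $i$, the term $T$ holds $x_i$ and $T'$ holds $x_{i+1}$. Two distinguished variables hold $x_0$ and $x_N$.*
2. *For a given $v\in E$, a term $[v]$ and a solvable set of equations with threshold $1$ that force $[v]$ to be the array with $v$ at every leaf. The basic values used are $v+je$ with integers $|j|=O(\log N)$.*

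*Proof.* Reach $N$ from $1$ by $h=O(\log N)$ steps of the form $n\mapsto2n$ or $n\mapsto n+1$. For $n=1$, the shape is a leaf and $T,T'$ are two variables.

In a doubling step, pair two copies of the shape. Number leaf $i$ of the left copy $2i$, and leaf $i$ of the right copy $2i+1$. Replace $T,T'$ by $\mathsf{pair}(T,Y),\mathsf{pair}(Y,T')$ with $Y$ fresh. The old sequence supplies the entries of even index, and $Y$ supplies those of odd index.

In an increment step, pair the shape with a new leaf numbered $n$. If $X$ holds the last entry, replace $T,T'$ by $\mathsf{pair}(T,X),\mathsf{pair}(T',X')$. The fresh variable $X'$ holds the new last entry. This proves item 1.

For item 2, let $B_{0,j}=v+je$ for $|j|\le h$. For $1\le k\le h$ and $|j|\le h-k$, let $B_{k,j}$ be a variable. For both $j'=j-1$ and $j'=j+1$, impose
$$B_{k,j}==\mathsf{pair}(B_{k-1,j'},B_{k-1,j'})\qquad\text{or}\qquad B_{k,j}==\mathsf{pair}(B_{k-1,j'},\,v+j'e),$$
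according to whether step $k$ doubles or increments. By induction and the choice of $e$, these equations have a unique solution. In it, $B_{k,j}$ has the shape reached after $k$ steps and holds $v+je$ at every leaf. Take $[v]=B_{h,0}$. □

**Theorem 3.3 (Dichotomy for exact solving).**

1. *If the unit ball of $E$ is not a parallelotope, there is a finite set $A\subseteq E$ such that deciding $\delta(s,t)\le1$ is EXPTIME-hard when basic values are given as rational combinations of $A$.*
2. *For Euclidean norms with $d\ge2$ and basic values in $\mathbb Q^d$, the problem is EXPTIME-hard and belongs to EXPSPACE.*
3. *For rational polyhedral norms and basic values in $\mathbb Q^d$, it is in P if the unit ball is a parallelotope, and EXPTIME-complete otherwise.*

*Proof.* Take $A=\{a_1,\dots,a_m,e\}$ and the constant $C$ of Lemma 3.6. Apply Lemma 3.5 to an instance of the powering problem, and translate the resulting system as follows.

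- For each track $\xi$, take fresh terms $T_\xi,T'_\xi$ from Lemma 3.7, with the equations $T_\xi==[0]$ and $T'_\xi==[0]$.
- For each periodic inequality, take a fresh copy of the corresponding tree from Lemma 3.6. Replace a port standing for $\xi(i)$, for $\xi(i+1)$ or for a number $\alpha$ by $T_\xi$, $T'_\xi$ or $[\alpha a_1]$, respectively. Replace each constant leaf $v$ by $[v]$.
- For each boundary inequality, take a fresh copy of its tree. Replace the ports by the appropriate distinguished variables or basic values $\alpha a_1$.
- Include the defining equations of all the terms $[v]$ used.

This takes polynomial time. In any solution, the first group makes all the $T_\xi,T'_\xi$ arrays. Since the trees are connected, all their nodes are arrays in the periodic case and vectors in the boundary case. Applying $\varphi$ to the encoded sequences gives a real solution of the periodic system, by Lemma 3.6(1). So the instance is positive.

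Conversely, for a positive instance take the solution from Lemma 3.5(2), and encode the sequences $\xi(i)a_1$. Their entries have norm at most $1$, so the first group of equations holds. Lemma 3.6(2) supplies the auxiliary values, leaf by leaf. This proves item 1.

For a Euclidean norm, we may take $a_1=e=(1,0)$, $a_2=(0,1)$ and $a_3=(-3/5,-4/5)$, padded with zeros. For a rational polytope, the regular vectors are the relative interior points of facets. The $a_i$ can thus be chosen rational, and $e$ can be a vertex. This gives the lower bounds in items 2 and 3.

For the upper bounds, the location graph can be built in exponential time. For a rational polyhedral norm, Lemma 3.1 gives a linear program of exponential size. For a Euclidean norm it gives an existential sentence over the reals of exponential size, and such sentences are decidable in space polynomial in their size (Canny 1988). Finally, a parallelotope has $\lambda(E)=1$, so Theorem 3.1 applies. □

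### 3.4 Goals and their Resolution

Consider SQCLP programs and goals for our instance that have rational data and no primitive atoms. Assume that every goal atom has a finite threshold.

A *resolution step* selects a defined atom $p(t_1,\dots,t_n)\sharp\beta$ and a fresh variant of a clause
$$p(s_1,\dots,s_n)\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m\qquad\text{with }\alpha\le\beta.$$
It replaces the atom by the equations $(t_i==s_i)\sharp\beta$ and the atoms $B_j\sharp\min(\beta-\alpha,w_j)$, reading the threshold "?" as $\infty$. The equations of the current goal form its *store*. A derivation is *finished* when no defined atom remains.

**Corollary 3.1 (An optimal test for stores).** *For such programs and goals:*

1. *If the goal has a solution, some finished derivation has $L\le1$ at all its stores.*
2. *If a finished derivation has $L\le1$ at its last store, the goal has a solution for the proximity relation $\mathcal S/\lambda(E)$.*
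3. *Unless P = NP, no polynomial time test on stores has both properties with $\lambda(E)$ replaced by a smaller constant $\kappa\ge1$.*

*Proof.* Applying a ground solution of its constraint set to a proof tree shows that ground proofs suffice for the existence of goal solutions. Over $\mathcal W$, a resolution step is the report's inference rule SQDA read backwards, with each premise given the largest permitted cost. Increasing a cost preserves derivability. Induction on proofs and on derivations therefore shows that a goal has a solution iff some finished derivation has a solvable store.

Stores only grow, and derivations are unaffected by rescaling $\mathcal S$. Items 1 and 2 now follow from Theorem 3.1. A goal consisting of one equation is already finished, so a test as in item 3 would solve $\mathrm{Gap}_E(\kappa)$, which is NP-hard by Theorem 3.2. □

## 4 Conclusions

When basic values are compared by a norm, one geometric invariant determines what a polynomial time unification test can guarantee. Among rational polyhedral norms, exact unification is tractable only for the maximum norm in suitable coordinates. This is the way SQCLP already compares tuples of real numbers. Every other rational polyhedral norm makes exact unification EXPTIME-complete. For all norms, the simple path bound achieves the optimal approximation threshold, unless P = NP.

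The items below identify the closest earlier work and the ideas borrowed from it.

1. Kutsia and Pau (2019) solve proximity constraints with finite neighbourhoods, and Ehling and Kutsia (2024) study unification in quantitative equational theories. We know of no earlier approximation threshold or EXPTIME lower bound for unification with norm proximity.
2. Structural subtyping also lifts a relation from leaves to terms. Shape unification and closure under decomposition are familiar there. For finite types over finite posets, satisfiability is PSPACE-complete in general (Tiuryn 1992; Frey 2002; see also Niehren et al. 2005).
3. The extension step in Theorem 3.1 is classical; see Rieffel (2006). The averaging in Lemma 3.2 follows the linearization of Lipschitz retractions by Lindenstrauss (1964), applied to convex sets by Przesławski and Yost (1989). Our contribution is to turn this obstruction into a matching hardness theorem.
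4. Lemma 3.3 is the construction of Margulis (1982). Large girth is a standard way to defeat local reasoning about constraints (Feder and Vardi 1998), and partitions of unity are standard in Lipschitz extension (Lee and Naor 2005). Checking repeated blocks by fingerprints comes from one-way verification (Lipton 1990; Condon 1993).
5. The EXPTIME-hardness underlying Lemma 3.5 is due to Balaji et al. (2019). Hardness of iterated linear constraints is also known (arXiv:2612.20477, Theorem 45; arXiv:2612.43040, Lemma 37). What is needed here is the robust form and its simulation by the balls of a given norm. The cancellation in (3) is an equilibrium stress argument of the kind used for cable networks (Connelly 1982).

Several questions remain open. The exact Euclidean problem lies between EXPTIME-hardness and EXPSPACE. Our variables range over the whole space $E$, so the results do not cover a finite vocabulary of embedded symbols. We have also not treated infinite terms or stores containing primitive constraints.
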